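# Which Gates Preserve Boosting with Multiple Sources?

Claude

*Autonomous unpublished manuscript*

## Abstract

In boosting with multiple sources, each source trains base classifiers on its own data, and a domain classifier, or *gate*, weights them at prediction time. We ask when such a scheme turns weak learners into a strong one. For parallel updates, we give an exact formula for the optimal worst-case loss, valid for every gate, every edge and all atomless sources. For overlapping sources it yields a dichotomy. If the gate is a Bayes posterior of the distributions on which the base classifiers are trained, every positive edge is boosted to zero loss. For any other gate, some positive edge is compatible with loss one.

The MultiBoost algorithm of Cortes, Mohri, Storcheus and Suresh falls on the wrong side, even with the true domain probabilities. With $p\ge4$ sources, it can fail for all step sizes once the weak learners are allowed an error above $1/p$. Run on the source distributions with vanishing steps, it converges when that error is below $1/(p+1)$. The first value is the exact threshold for parallel updates, and the second is the exact threshold for block line search. Deleting one factor from the selection rule restores boosting for every edge, at a geometric rate.

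## 1 Motivation

Boosting converts any fixed advantage over random guessing into arbitrarily high accuracy (Schapire, 1990; Freund and Schapire, 1997). Cortes, Mohri, Storcheus, and Suresh (2021) extended the method to $p$ source domains, with one weak-learning assumption per source. Since convex combinations can fail there, they use *Q-ensembles*, in which a base classifier from source $k$ is multiplied by the probability $\mathsf Q(k|x)$ that $x$ came from that source.

When sources overlap, a base classifier chosen for one of them also changes the predictions on the others. Cortes et al. show that it decreases the loss of its own source, and assume that it is also a descent direction for their overall objective. Under which gates does weak learning on each source actually produce a strong ensemble?

Previous work does not answer this. Multiple-source adaptation starts from predictors that are already accurate (Mansour et al., 2008; Hoffman et al., 2018). Distributed boosting typically obtains its guarantees by training each base classifier on examples collected from all sites (Balcan et al., 2012). For locally trained base predictors without a gate, Shen et al. (2022) prove convergence to a neighborhood of the optimum whose radius depends on the heterogeneity. Appendix A discusses these works and the origins of our techniques.

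First, what loss can be guaranteed with a given gate? Theorem 1 gives it exactly, as the value of a convex program in $p$ variables. The algorithm of Section 3 attains this value, and no margin-based reweighting improves on it.

Second, which gates are safe? For overlapping sources, only Bayes posteriors are (Corollary 1). Any other gate has a positive *critical edge*, equal to its uniform distance from the nearest posterior. Theorem 2 computes this edge for several standard choices.

Third, is MultiBoost a boosting algorithm? It uses $\mathsf Q$ both to combine the base classifiers and to weight their training examples, so its gate is not the posterior of its training distributions. For $p\ge4$, the largest weak-learner error that its selection rule tolerates in the worst case is as follows (Theorems 2, 4 and 5).

| Update | Threshold on the weak-learner error |
|---|---|
| All sources in parallel | $1/p$ |
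| Worst source, vanishing steps | between $1/(p+1)$ and $1/p$ |
| Block line search | $1/(p+1)$ |

Finally, Theorem 6 shows that removing the second use of $\mathsf Q$ raises the threshold to $1/2$.

## 2 Learning scenario

Let $\mathcal D_1,\dots,\mathcal D_p$, with $p\ge2$, be distributions over $\mathcal X$ that share a labeling function $y\colon\mathcal X\to\{-1,+1\}$. The symbol $\mathbb E$ denotes expectation under $\mathcal D=\frac1p\sum_k\mathcal D_k$. The domain probabilities are $Q_k=\mathsf Q(k|\cdot)=\frac1p\,d\mathcal D_k/d\mathcal D$, so that
$$\mathbb E_{\mathcal D_k}[g]=p\,\mathbb E[Q_kg].\tag{1}$$
For $\lambda$ in the simplex $\Delta$, the mixture $\mathcal D_\lambda=\sum_k\lambda_k\mathcal D_k$ has density $r_\lambda=p\,\lambda\cdot Q\le p$. The loss of $f\colon\mathcal X\to\mathbb R$ is $\mathcal L(\mathcal D_\lambda,f)=\mathcal D_\lambda(yf\le0)$, and its *agnostic loss* is $\max_k\mathcal L(\mathcal D_k,f)$.

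Source $k$ has a class $\mathcal H_k$ of base classifiers with values in $[-1,1]$. The *edge* of $h$ under a weight function $\omega\ge0$ is $\mathbb E[\omega\,yh]/\mathbb E[\omega]$. Edge $\gamma\in(0,1)$ means weighted error $(1-\gamma)/2$, so our $\gamma$ is twice that of Cortes et al. The *weak-learning assumption* states that, under any reweighting of $\mathcal D_k$, some $h\in\mathcal H_k$ has edge at least $\gamma$.

A scheme is specified by two objects:

- A *gate* $G\colon\mathcal X\to\Delta$. A base classifier $h$ from source $k$ enters the ensemble as $G_kh$.
- *Training weights* $W_k$, with $0\le W_k\le Q_k$ and $\mathbb E[W_k]>0$. Given boosting weights $w$, source $k$ seeks an edge under $W_kw$. By (1), it needs only its own data to do so.

The *plain rule* is $W_k=Q_k$, under which source $k$ reweights $\mathcal D_k$ by $w$. MultiBoost takes $G=Q$ and selects $h$ by maximizing $\mathbb E_{\mathcal D_k}[w\,Q_k\,yh]$. Thus the *MultiBoost rule* is $W_k=Q_k^2$. The two rules behave differently after a single round.

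**Proposition 1.** *There are two sources and classifiers $h_1,h_2$ such that $h_k$ has edge $3/25$ under $Q_k^2$, while $Q_1h_1+Q_2h_2$ misclassifies every point.*

*Proof.* On two points, take $\mathcal D_1=(\frac23,\frac13)$, $\mathcal D_2=(\frac13,\frac23)$, $yh_1=(\frac25,-1)$ and $yh_2=(-1,\frac25)$. Both edges equal $\frac45\cdot\frac25-\frac15$, and both margins equal $\frac23\cdot\frac25-\frac13<0$. ∎

**Proposition 2.** *If each $h_k$ has edge at least $\gamma$ under $Q_kw$, then $\sum_kQ_kh_k$ has edge at least $\gamma$ under $w$.*

*Proof.* Add the inequalities $\mathbb E[Q_kw(yh_k-\gamma)]\ge0$. ∎

Algorithms are run on the distributions $\mathcal D_k$ themselves, except in Theorems 3 and 4, which concern i.i.d. samples.

## 3 Algorithm

Figure 1 describes GateBoost, in which all sources contribute at every round. It uses the capped weights of MadaBoost (Domingo and Watanabe, 2000).

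> GateBoost$(G,W,T)$
>
> 1. $f_0\leftarrow0$, $\ \eta\leftarrow\sqrt{2/T}$
> 2. **for** $t\leftarrow0$ **to** $T-1$ **do**
> 3. $\quad w_t\leftarrow\min\{1,e^{-yf_t}\}$
> 4. $\quad$ each source $k$ returns $h_{t,k}$ with $\mathbb E[W_kw_t(yh_{t,k}-\gamma)]\ge0$
> 5. $\quad f_{t+1}\leftarrow f_t+\eta\sum_kG_kh_{t,k}$
> 6. **return** $f_t$ for $t$ uniform in $\{0,\dots,T-1\}$

**Figure 1:** The GateBoost algorithm.

**Other weights and step sizes.** A *margin-based booster* is any algorithm of this form in which $w_t(x)$ is a bounded nonnegative function of the margins $y(x)f_0(x),\dots,y(x)f_t(x)$. That function and the common step size may change adaptively from round to round. This covers every surrogate loss considered by Cortes et al., as well as time-dependent potentials.

## 4 Theoretical analysis

For $b\in\mathbb R_+^p$ and $g\in\Delta$, consider the $\ell_1$-distance from $b$ to the ray through $g$:
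$$\operatorname{dist}(b,g)=\min_{c\ge0}\|b-cg\|_1=\max\{b\cdot u:\ u\in[-1,1]^p,\ g\cdot u\le0\}.\tag{2}$$
The second equality is linear programming duality. Writing $aW$ for the vector $(a_kW_k)_k$, define
$$\mathcal E_\lambda(\gamma)=\inf_{a\in\mathbb R_+^p}\ \mathbb E\Big[\big(r_\lambda+\operatorname{dist}(aW,G)-\gamma\,a\cdot W\big)_+\Big].\tag{3}$$

**Theorem 1.** *Fix the sources, $G$, $W$, $\lambda\in\Delta$ and $\gamma\in(0,1)$.*

1. *For all valid responses in line 4 and all $a\in\mathbb R_+^p$, GateBoost satisfies*
$$\frac1T\sum_{t<T}\mathcal L(\mathcal D_\lambda,f_t)\le\mathbb E\Big[\big(r_\lambda+\operatorname{dist}(aW,G)-\gamma\,a\cdot W\big)_+\Big]+2\|a\|_\infty\sqrt{2/T}.$$
*In particular, its expected loss is at most $\mathcal E_\lambda(\gamma)+o(1)$ as $T\to\infty$.*
2. *If $\mathcal D$ is atomless, there are two-element classes $\mathcal H_k$ satisfying the weak-learning assumption, and weak learners that always return a classifier of maximum edge, against which every margin-based booster has $\mathcal L(\mathcal D_\lambda,f_t)\ge\mathcal E_\lambda(\gamma)$ for all $t$.*

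The proof is in Appendix B. In the atomless case, it identifies $\mathcal E_\lambda(\gamma)$ as the largest mass of a set on which each source can have edge $\gamma$ while the gated contributions cancel. Such sets are therefore the only obstacle to boosting.

To interpret (3), suppose that the sources overlap, in the sense that all $W_k>0$. Each prior $a\in\Delta$ defines a posterior $P^a=aW/(a\cdot W)$ of the training distributions. Let $\rho_a=\operatorname{dist}(P^a,G)$. Since $|1-c|\le\|P^a-cG\|_1$, we have $\frac12\|P^a-G\|_1\le\rho_a\le\|P^a-G\|_1$. The average and uniform distances from the gate to the nearest posterior are
$$\gamma_-=\min_{a\in\Delta}\frac{\mathbb E[(a\cdot W)\rho_a]}{\mathbb E[a\cdot W]},\qquad\gamma_+=\inf_{a\in\Delta}\ \operatorname{ess\,sup}\rho_a .$$
We call $\gamma_+$ the *critical edge*, and write $\mathcal E$ for $\mathcal E_\lambda$ with uniform $\lambda$.

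**Corollary 1.** *Assume that all $W_k>0$. Then $\mathcal E(\gamma)=1$ if and only if $\gamma\le\gamma_-$. Moreover, $\mathcal E(\gamma)>0$ for $\gamma<\gamma_+$, and $\mathcal E(\gamma)=0$ for $\gamma>\gamma_+$. Consequently, exactly one of the following holds:*

1. *$G=P^a$ almost everywhere for some $a\in\Delta$, and $\mathcal E(\gamma)=0$ for all $\gamma>0$;*
2. *$\mathcal E(\gamma)=1$ for all sufficiently small $\gamma>0$.*

For the MultiBoost rule, $G=P^a$ means that $a_kQ_k(x)$ does not depend on $k$, which forces $Q$ to be constant. Thus, for overlapping sources, this rule boosts every edge only when the sources are identical. Its worst critical edge is
$$\gamma_p=\begin{cases}(\sqrt p-1)/2,&p\le4,\\[2pt]1-2/p,&p\ge4.\end{cases}$$

**Theorem 2.** *For the MultiBoost rule and any sources, $\mathcal E_\lambda(\gamma)=0$ whenever $\gamma>\gamma_p$. If all $Q_k>0$ and the law of $Q(x)$ has support $\Delta$, then the critical edge equals:*

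1. *$\gamma_p$ for the MultiBoost rule;*
2. *$1-j/p$ for the plain rule with the gate that keeps and renormalizes the $j$ largest entries of $Q$;*
3. *$1$ for the plain rule with the constant gate $G_k=1/p$.*

The support condition holds for Gaussian sources with a common covariance and affinely independent means. For two such sources, the critical edge of the MultiBoost rule is $(\sqrt2-1)/2$, however close or distant the means are. In contrast, every edge is boosted for identical or disjoint sources, the two extremes discussed by Cortes et al., since there $Q_k^2$ is proportional to $Q_k$.

With the plain rule, an estimated gate and finite samples suffice. Let $\mathfrak R_n(\mathcal H_k)$ denote the Rademacher complexity of $\mathcal H_k$ under $\mathcal D_k$, normalized by $1/n$.

**Theorem 3.** *Run GateBoost with any gate $G$. Suppose that, at each round, source $k$ draws $n$ fresh examples and returns some $h_{t,k}\in\mathcal H_k$ with edge at least $\gamma$ on these examples weighted by $w_t$. Then the expected loss of the output on $\mathcal D$ is at most*
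$$\frac1\gamma\Big(\mathbb E\|G-Q\|_1+\frac2p\sum_k\mathfrak R_n(\mathcal H_k)+\sqrt{2/T}\Big).$$

Corollary 1 and Theorems 2 and 3 are proved in Appendix C.

## 5 The MultiBoost algorithm

We now turn to MultiBoost itself, with the exponential loss. Let $F_k(f)=\mathbb E_{\mathcal D_k}[e^{-yf}]$. The objective $F=\max_kF_k$ bounds the agnostic loss. At each round, MultiBoost takes a source $k$ with $F_k=F$, selects $h\in\mathcal H_k$ of maximum edge under $Q_k^2e^{-yf}$, and adds $\eta_tQ_kh$ to $f$. Cortes et al. propose a line search, a closed-form step and the schedule $\eta_t\propto1/\sqrt t$. Neither the focus on the worst source nor the choice of steps removes the obstacle.

**Theorem 4.** *For every $\gamma<\gamma_p$, there are $p$ sources on a finite set, and finite classes satisfying the weak-learning assumption, with the following property. Run MultiBoost on i.i.d. samples with the true $Q$. With probability tending to one as the sample sizes grow:*

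1. *for all nonnegative step sizes, the agnostic loss is at least $0.49$ at every round;*
2. *if the steps are bounded and have infinite sum, then $y(x)f_t(x)\to-\infty$ for every $x$.*

*For $p\ge4$, all base classifiers take values in $\{-1,+1\}$.*

A slightly larger edge is enough for convergence. Put $\overline\gamma_p=(p-1)/(p+1)$. We also consider a *block line search*, which strengthens the coordinate line search of MultiBoost. Every source proposes its classifier $h_k$ of maximum edge, and we add $\sum_kb_kQ_kh_k$, with $b\in[0,1]^p$ chosen to minimize $F$.

**Theorem 5.** *Suppose that the weak-learning assumption holds with $\gamma>\overline\gamma_p$.*

1. *If $\eta_t\to0$ and $\tau_t=\sum_{i<t}\eta_i\to\infty$, then MultiBoost satisfies*
$$\limsup_{t\to\infty}\frac{\log F(f_t)}{\tau_t}\le-\frac{\gamma-\overline\gamma_p}{2p}.$$
2. *With block line search, $F(f_t)\le\exp\big(-t(\gamma-\overline\gamma_p)^2/(256p^2)\big)$.*

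*For every $\gamma<\overline\gamma_p$, there are sources and binary classes satisfying the weak-learning assumption on which block line search never leaves $f=0$.*

The remedy suggested by Corollary 1 is to keep the gate and switch to the plain rule. Let $\kappa=p\max_k\operatorname{ess\,sup}Q_k$, which lies in $[1,p]$.

**Theorem 6.** *Modify MultiBoost so that the worst source $k$ returns a classifier with edge at least $\gamma$ under $Q_ke^{-yf}$, and use the step $\frac p{2\kappa}\log\frac{1+\gamma}{1-\gamma}$. Then, for every $\gamma\in(0,1)$,*
$$\max_k\mathcal L(\mathcal D_k,f_t)\le\kappa\exp\Big(-\frac{\gamma^2t}{2\kappa}\Big).$$

This is the rate of AdaBoost for identical sources. For disjoint sources it matches, up to a logarithm, the cost of $p$ separate runs. Theorems 4 to 6 are proved in Appendices D to F.

## 6 Conclusion

We determined the loss that can be guaranteed when locally trained base classifiers are combined in parallel through a gate. The gate must be the posterior of the training distributions, and MultiBoost violates this condition by using the domain probabilities twice. For worst-source updates with vanishing steps, we located the threshold only within $[\gamma_p,\overline\gamma_p]$. For $p\ge4$ this determines the tolerable error up to a factor $1+1/p$, and the exact value remains open. Our positive results assume a common labeling function.

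## A Previous work: more detailed discussion

Q-ensembles for boosting, the per-source weak-learning assumption and MultiBoost are due to Cortes et al. (2021). Their Theorem 3 proves convergence of coordinate descent on $\sum_kF_k$ when the coordinate is chosen using the whole objective. That rule evaluates each candidate on all sources, and our negative results do not apply to it. With the true $Q$, the step of Theorem 6 is a descent step for this same sum, computed by a single source.

Identity (1), and hence Proposition 2, is the mechanism behind distribution-weighted combinations (Mansour et al., 2008) and the balance heuristic of Veach and Guibas (1995). Our contribution is the converse, together with the exact cost of departing from the posterior.

Cooper and Reyzin (2017) and Polato et al. (2022) study boosting with locally trained classifiers and no gate. The closest guarantee we know is that of Shen et al. (2022), an upper bound in terms of total variation or Wasserstein heterogeneity, for a different algorithm and oracle. For the constant gate, the first term of Theorem 3 is of the same kind, since $\mathbb E\|G-Q\|_1=\frac2p\sum_k\mathrm{TV}(\mathcal D_k,\mathcal D)$. In our model, Theorem 1 replaces such a bound with the exact value, for every gate. Exact conditions for boosting are known in other settings, including multiclass prediction (Mukherjee and Schapire, 2013) and cost-sensitive losses (Bressan et al., 2025).

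Our proofs borrow several ideas. The MadaBoost potential was analyzed by Kalai and Kanade (2009). The duality between boosting and large obstructing sets goes back to Impagliazzo (1995). The use of a pointwise inequality to control all time averages resembles the smoothness arguments of Roughgarden (2015). The limiting argument in Appendix E follows the continuous-time analysis of fictitious play (Harris, 1998; Benaïm et al., 2005).

## B Proof of Theorem 1

**Upper bound.** Write $u_{t,k}=yh_{t,k}$ and $v_t=G\cdot u_t\in[-1,1]$. Let $\Phi(z)=e^z$ for $z\le0$ and $\Phi(z)=1+z$ for $z>0$. Then $w_t=\Phi'(-yf_t)$ and $\Phi'$ is $1$-Lipschitz, so
$$\Phi(-yf_{t+1})\le\Phi(-yf_t)-\eta w_tv_t+\eta^2/2.$$
Since $\Phi\ge0$ and $\Phi(0)=1$, summing gives, at every point,
$$\frac1T\sum_{t<T}w_tv_t\le\frac1{\eta T}+\frac\eta2=\sqrt{2/T}.\tag{4}$$

Fix $a\in\mathbb R_+^p$. Let $s=a\cdot W\le\|a\|_\infty$ and $d=\operatorname{dist}(aW,G)\le s$, and let $c(x)$ be the smallest minimizer in (2). Then $0\le c\le s+d\le2\|a\|_\infty$. Also $aW\cdot u_t\le d+cv_t$, and therefore
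$$r_\lambda w_t\le w_t(r_\lambda+d-\gamma s)+c\,w_tv_t-\sum_ka_kW_kw_t(u_{t,k}-\gamma).$$
The first term is at most $(r_\lambda+d-\gamma s)_+$, because $w_t\in[0,1]$. The time average of the second is at most $2\|a\|_\infty\sqrt{2/T}$ by (4). The last sum has nonnegative expectation by line 4. Finally, $w_t=1$ wherever $yf_t\le0$, so $\mathcal L(\mathcal D_\lambda,f_t)\le\mathbb E[r_\lambda w_t]$. This proves the first statement.

**Lower bound.** Let $C$ be the set of pairs $(w,\xi)\in L^2(\mathcal D)^{1+p}$ with $0\le w\le1$, $|\xi_k|\le w$ and $G\cdot\xi\le0$. It is convex, closed and bounded, hence weakly compact. Consider
$$\Lambda(w,\xi;a)=\mathbb E[r_\lambda w]+\sum_ka_k\,\mathbb E[W_k(\xi_k-\gamma w)].$$
For fixed $a$, pointwise maximization and (2) show that $\max_C\Lambda$ is the expectation in (3). The function $\Lambda$ is affine and continuous in each argument, so the minimax theorem (Sion, 1958) gives $\mathcal E_\lambda(\gamma)=\max_C\inf_{a\ge0}\Lambda$. Take a maximizer and put $u=\xi/w$, with $u=0$ where $w=0$. Then $u\in[-1,1]^p$, $G\cdot u\le0$, and
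$$\mathbb E[r_\lambda w]=\mathcal E_\lambda(\gamma),\qquad\mathbb E[wW_k(u_k-\gamma)]\ge0\quad\text{for all }k.\tag{5}$$

We use the following form of Lyapunov's convexity theorem (Dvoretzky et al., 1951). For an atomless measure, finitely many integrable functions $g_i$ and a measurable $w$ with values in $[0,1]$, there is a set $A$ with $\mathbb E[1_Ag_i]=\mathbb E[wg_i]$ for all $i$. We may thus take $w=1_A$ in (5).

On $A$, move $u(x)$ towards $(1,\dots,1)$ until $G\cdot u=0$. This preserves (5). Outside $A$, set $u=(1,\dots,1)$. Let $h_k=yu_k$ and $\mathcal H_k=\{h_k,\gamma y\}$. The classifier $\gamma y$ has edge exactly $\gamma$ under every weight function, so the weak-learning assumption holds.

Suppose that each source $k$ has so far returned $h_k$. Then all margins on $A$ have been zero, so $w_t$ equals a constant $\omega\ge0$ on $A$, and
$$\mathbb E[W_kw_t(u_k-\gamma)]=\omega\,\mathbb E[1_AW_k(u_k-\gamma)]+(1-\gamma)\,\mathbb E[1_{A^c}W_kw_t]\ge0.$$
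Hence $h_k$ again has maximum edge and can be returned. By induction, $f_t=0$ on $A$ for all $t$, and the loss is at least $\mathcal D_\lambda(A)=\mathcal E_\lambda(\gamma)$. ∎

The bound is not an artifact of counting a zero margin as an error. Replacing $u_k$ by $(1-\epsilon)u_k-\epsilon$ on $A$ lowers the guaranteed edge by at most $2\epsilon$. The margin on $A$ is then $-\epsilon$ times the sum of the steps.

## C Proofs of Corollary 1, Theorem 2 and Theorem 3

*Proof of Corollary 1.* By homogeneity,
$$\mathcal E(\gamma)=\inf_{a\in\Delta,\ \theta\ge0}\mathbb E\big[\big(1+\theta\,(a\cdot W)(\rho_a-\gamma)\big)_+\big].$$
The choice $\theta=0$ gives $1$. If $\gamma\le\gamma_-$, dropping the positive part shows that no choice gives less. If $\gamma>\gamma_-$, the minimizer defining $\gamma_-$ and a small $\theta>0$ give less than $1$.

If $\gamma>\gamma_+$, choose $a$ with $\rho_a<\gamma$ almost everywhere and let $\theta\to\infty$. Dominated convergence gives $\mathcal E(\gamma)=0$. Conversely, the integrand is at least the indicator of $\{\rho_a\ge\gamma\}$. So if $\mathcal E(\gamma)=0$, there are $a_n\to a$ in $\Delta$ with $\mathcal D(\rho_{a_n}\ge\gamma)\to0$. Since all $W_k>0$, we have $\rho_{a_n}\to\rho_a$ pointwise. Fatou's lemma gives $\mathcal D(\rho_a>\gamma)=0$, so $\gamma_+\le\gamma$.

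The minimum defining $\gamma_-$ is attained, by continuity. Hence either $\gamma_->0$, or $G=P^a$ almost everywhere for some $a$, in which case $\gamma_+=0$. ∎

Theorem 2 rests on the following inequality, in which $q^2=(q_k^2)_k$.

**Lemma 1.** *For all $q\in\Delta$, $\operatorname{dist}(q^2,q)\le\gamma_p\|q\|_2^2$. Let $\theta_p=\min\{1,\sqrt p-1\}$ and $M_p=1/(1+\theta_p)$. Equality holds at*
$$q^*=\Big(M_p,\tfrac{1-M_p}{p-1},\dots,\tfrac{1-M_p}{p-1}\Big),$$
*where the maximum in (2) is attained by $u^*=(\theta_p,-1,\dots,-1)$.*

*Proof.* Assume that $M=q_1$ is the largest entry. Taking $c=M$ in (2) gives $\operatorname{dist}(q^2,q)\le M-\|q\|_2^2$. Since $\|q\|_2^2\ge M^2+(1-M)^2/(p-1)$,
$$\frac{\operatorname{dist}(q^2,q)}{\|q\|_2^2}\le\psi(M):=\frac{p-1}{pM-2+1/M}-1.$$
The function $\psi$ increases up to $1/\sqrt p$ and then decreases. We have $\psi(1/\sqrt p)=(\sqrt p-1)/2$ and $\psi(1/2)=1-2/p$. This proves the inequality when $p\le4$ or $M\ge1/2$.

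In the remaining case, substitute $u_k=1-2e_k$ in (2). We must minimize $B=\sum_kq_k^2e_k$ over $e\in[0,1]^p$ subject to $q\cdot e\ge1/2$. An optimal solution fills the coordinates in increasing order of $q_k$, and so has $e_1=0$, because $M<1/2$. By the Cauchy–Schwarz inequality, $1/4\le(q\cdot e)^2\le(p-1)B$. Moreover,
$$\|q\|_2^2-B=\sum_kq_k^2(1-e_k)\le M(1-q\cdot e)\le1/4.$$
Thus $\|q\|_2^2\le pB$, and $\operatorname{dist}(q^2,q)=\|q\|_2^2-2B\le(1-2/p)\|q\|_2^2$.

Finally, $q^*\cdot u^*=0$ and $(q^*)^2\cdot u^*=M_p-\|q^*\|_2^2=\psi(M_p)\|q^*\|_2^2=\gamma_p\|q^*\|_2^2$. ∎

*Proof of Theorem 2.* Let $\gamma>\gamma_p$ and take all $a_k=p^2/(\gamma-\gamma_p)$. By Lemma 1, $\|Q\|_2^2\ge1/p$ and $r_\lambda\le p$, the integrand in (3) vanishes. We now compute the three critical edges.

1. The uniform prior and Lemma 1 give $\gamma_+\le\gamma_p$. Let $(q^i,u^i)$, $i\in[p]$, be the cyclic shifts of $(q^*,u^*)$. For each $k$, we have $\sum_i(q_k^i)^2(u_k^i-\gamma_p)=0$. So for any $a\in\Delta$, some $i$ satisfies $\sum_ka_k(q_k^i)^2(u_k^i-\gamma_p)\ge0$. By (2), $\rho_a\ge\gamma_p$ when $Q=q^i$. As a function of $Q$, $\rho_a$ is continuous in the interior of $\Delta$. Hence its essential supremum is at least $\gamma_p$.

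2. For the uniform prior, $\rho_a$ is at most the discarded mass of $Q$, which is at most $1-j/p$. For any $a$, let $J$ index its $j$ smallest entries. There are open sets of values of $Q$, arbitrarily close to the center of $\Delta$, on which the gate is supported on $J$. There $P^a$ is close to $a$, and $u=1_{J^c}$ in (2) gives $\rho_a\ge1-j/p-o(1)$.

3. Choose $k$ with $a_k>0$. As $Q$ tends to the $k$th vertex of $\Delta$, so does $P^a$. Taking $u_k=1$ and all other entries $-1$ in (2) shows that $\rho_a\to1$. ∎

*Proof of Theorem 3.* In the notation of Appendix B,
$$\gamma w_t=\sum_kQ_kw_t(\gamma-u_{t,k})+w_t(Q-G)\cdot u_t+w_tv_t.$$
The middle term is at most $\|Q-G\|_1$, and (4) bounds the time average of the last. By (1), the first has mean $\frac1p\sum_k\mathbb E_{\mathcal D_k}[w_t(\gamma-u_{t,k})]$.

Condition on the past, and let $\widehat{\mathbb E}_k$ be the average over the fresh sample of source $k$. Since $\widehat{\mathbb E}_k[w_t(u_{t,k}-\gamma)]\ge0$,
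$$\mathbb E_{\mathcal D_k}[w_t(\gamma-u_{t,k})]\le\sup_{h\in\mathcal H_k}(\widehat{\mathbb E}_k-\mathbb E_{\mathcal D_k})[w_t\,yh]-\gamma(\widehat{\mathbb E}_k-\mathbb E_{\mathcal D_k})[w_t].$$
The last term has mean zero. By symmetrization and contraction, using $|w_ty|\le1$, the supremum has mean at most $2\mathfrak R_n(\mathcal H_k)$. We conclude with $\mathcal L(\mathcal D,f_t)\le\mathbb E[w_t]$. ∎

## D Proof of Theorem 4

**Construction.** Choose integers $b,L$ with $\gamma'=1-2b/L\in[\gamma,\gamma_p)$. For $M\in(0,1)$, put $M'=(1-M)/(p-1)$ and
$$\Gamma(M)=\frac{\theta_pM^2-(p-1)M'^2}{M^2+(p-1)M'^2}.$$
By Lemma 1, $\Gamma(M_p)=\gamma_p$. Fix $M<M_p$ so close to $M_p$ that $\Gamma(M)>\gamma'$, $M>M'$ and $M\ge0.49$.

Let $\mathcal X=[p]\times\mathbb Z_L$, with any labels. Under $\mathcal D_k$, the first coordinate equals $k$ with probability $M$ and each other value with probability $M'$. The second coordinate is independent and uniform. Then $Q_k(j,i)$ equals $M$ if $j=k$ and $M'$ otherwise. Let $\mathcal H_k=\{h_k,g_1,\dots,g_L\}$, where
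$$yh_k(j,i)=\begin{cases}\theta_p,&j=k,\\-1,&j\ne k,\end{cases}\qquad yg_l(j,i)=\begin{cases}-1,&i-l\in\{1,\dots,b\}\pmod L,\\+1,&\text{otherwise.}\end{cases}$$
The average of the $g_l$ has margin $\gamma'$ everywhere, so the weak-learning assumption holds. For $p\ge4$ we have $\theta_p=1$, and all classifiers are binary.

**Only the $h_k$ are selected.** Fix a small $\zeta>0$. With probability tending to one, all empirical frequencies in all sources are within a factor $e^{\pm\zeta}$ of their probabilities. We work on this event. Suppose that the current ensemble is $f=\sum_k\alpha_kQ_kh_k$ with $\alpha\ge0$. Its margin at $(j,i)$ is
$$m_j=(\theta_pM+M')\alpha_j-M'\|\alpha\|_1.$$
With $\omega_j=e^{-m_j}$, we have $F_k=(M-M')\omega_k+M'\sum_j\omega_j$ and $F\le\max_j\omega_j$. A source $k$ of largest empirical loss satisfies $F_k\ge e^{-2\zeta}F$, and hence
$$\omega_k\ge\Big(1-\frac{2\zeta}{M-M'}\Big)\max_j\omega_j.\tag{6}$$
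The edge of $h_k$ under $Q_k^2e^{-yf}$ is
$$\frac{\theta_pM^2\omega_k-M'^2\sum_{j\ne k}\omega_j}{M^2\omega_k+M'^2\sum_{j\ne k}\omega_j}\ge\Gamma(M)-O(\zeta).$$
The edge of each $g_l$ is $\gamma'$, since the weights do not depend on $i$. Empirical edges differ from these by $O(\zeta)$, uniformly in $\alpha$. For small $\zeta$, MultiBoost therefore selects $h_k$, and by induction it always does.

**The loss.** We have $\sum_jm_j=((1+\theta_p)M-1)\|\alpha\|_1$, and the coefficient is negative. So some $m_j\le0$, and source $j$ has loss at least $M$.

By (6), the selected coordinate $\alpha_k$ exceeds $\min_j\alpha_j$ by at most a constant. With bounded steps, $\max_j\alpha_j-\min_j\alpha_j$ thus stays bounded, and so do the differences between margins. If $\|\alpha\|_1\to\infty$, all margins tend to $-\infty$. ∎

## E Proof of Theorem 5

**Lemma 2.** *Let $w=e^{-yf}$, $b\in\mathbb R_+^p$ and $\gamma\ge\overline\gamma_p$. Suppose that $u_k\colon\mathcal X\to[-1,1]$ satisfies $\mathbb E[Q_k^2w(u_k-\gamma)]\ge0$ whenever $b_k>0$, and let $v=\sum_kb_kQ_ku_k$. Then*
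$$\sum_kb_k\,\mathbb E_{\mathcal D_k}[wv]\ge\frac{\gamma-\overline\gamma_p}2\sum_kb_k^2\,\frac{F_k(f)^2}{F(f)}.$$

*Proof.* At a fixed point, put $q_k=b_kQ_k$, $S=\sum_kq_k$ and $c=2S/(p+1)$. Let $J=\{k:q_k>c\}$, $S_1=\sum_{k\in J}q_k$ and $S_2=S-S_1$. Expanding gives
$$\sum_kq_k|q_k-c|-\overline\gamma_p\sum_kq_k^2=\frac2{p+1}\Big[\Big(\sum_{k\in J}q_k^2-S_1^2\Big)+\Big(S_2^2-p\sum_{k\notin J}q_k^2\Big)\Big]\le0.$$
Therefore $cv\ge\sum_kq_k^2u_k-\sum_kq_k|q_k-c|\ge\sum_kq_k^2(u_k-\overline\gamma_p)$. By (1),
$$\sum_kb_k\,\mathbb E_{\mathcal D_k}[wv]=p\,\mathbb E[wSv]\ge\frac{p(p+1)}2(\gamma-\overline\gamma_p)\sum_kb_k^2\,\mathbb E[Q_k^2w].$$
Since $\mathbb E[w]\le F$, the Cauchy–Schwarz inequality gives $\mathbb E[Q_k^2w]\ge\mathbb E[Q_kw]^2/\mathbb E[w]\ge F_k^2/(p^2F)$. ∎

**Vanishing steps.** Fix $\gamma_1\in(\overline\gamma_p,\gamma)$ and let $\delta=(\gamma_1-\overline\gamma_p)/2$. Place $f_t$ at time $\tau_t$ and interpolate linearly, so that margins are $1$-Lipschitz in time. Write $F_k(\sigma)$ for the loss at time $\sigma$, and $B_k(\sigma)$ for the time spent on source $k$ up to then.

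On an interval $[\sigma,\sigma+\ell]$, the margin changes by $v=\sum_kb_kQ_ku_k$. Here $b_k=B_k(\sigma+\ell)-B_k(\sigma)$, and $u_k$ is the time average of $yh$ over the classifiers that source $k$ uses in the interval. A classifier used there was selected at some round $t$, under weights within a factor $e^{\pm\max(\ell,\eta_t)}$ of those at time $\sigma$. Its weighted errors at the two times thus differ by a factor of at most $e^{2\max(\ell,\eta_t)}$.

So there is $\ell_0\in(0,1]$ such that, for all $\ell\le\ell_0$ and all large $\sigma$, Lemma 2 applies at time $\sigma$ with edge $\gamma_1$. Using $|v|\le\ell=\sum_kb_k$ and $e^{-v}\le1-v+v^2$, we obtain
$$\sum_kb_k\big(F_k(\sigma+\ell)-F_k(\sigma)\big)\le-\delta\sum_kb_k^2\frac{F_k(\sigma)^2}{F(\sigma)}+\ell^3F(\sigma).\tag{7}$$

Take $\sigma_n\to\infty$ along which $F(\sigma+1)/F(\sigma)$ tends to its limit superior. On $[0,1]$, the functions $F_k(\sigma_n+s)/F(\sigma_n)$ and $B_k(\sigma_n+s)-B_k(\sigma_n)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to Lipschitz functions $\phi_k$ and $\beta_k$. Let $\phi=\max_k\phi_k$. Then $\phi(0)=1$, $\phi\ge1/e$ and $\sum_k\beta_k(s)=s$.

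Consider $s\in(0,1)$ at which all these functions are differentiable.

- If $\phi_k(s)<\phi(s)$, then for large $n$ source $k$ is not used in a fixed neighborhood of time $\sigma_n+s$, because the steps vanish. Hence $\beta_k'(s)=0$.
- If $\phi_k(s)=\phi(s)$, then $\phi-\phi_k$ has a minimum at $s$, so $\phi_k'(s)=\phi'(s)$.

Divide (7) by $F(\sigma_n)$ and pass to the limit. Then divide by $\ell^2$ and let $\ell\to0$. This gives
$$\phi'(s)=\sum_k\beta_k'(s)\phi_k'(s)\le-\delta\,\phi(s)\sum_k\beta_k'(s)^2\le-\frac\delta p\,\phi(s).$$
Since this holds for almost every $s$, we get $\limsup_\sigma F(\sigma+1)/F(\sigma)=\phi(1)\le e^{-\delta/p}$. Iterating this bound and letting $\gamma_1\to\gamma$ proves the first statement.

**Block line search.** Let $K=\{k:F_k\ge F/2\}$ and $\eta=(\gamma-\overline\gamma_p)/(16p)$. For $k,l\in K$, put $A_{kl}=\mathbb E_{\mathcal D_k}[e^{-yf}Q_l\,yh_l]$. By Lemma 2, $b^\top Ab\ge2\eta F$ for every probability vector $b$ on $K$. The minimax theorem then gives
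$$\max_b\min_{k\in K}(Ab)_k=\min_{b'}\max_b\,b'^\top Ab\ge\min_{b'}b'^\top Ab'\ge2\eta F.$$
Take the step $\eta b$ for a maximizing $b$. For $k\in K$, the new loss is at most $F_k-2\eta^2F+\eta^2F_k\le(1-\eta^2)F$. For $k\notin K$, it is at most $e^\eta F/2\le(1-\eta^2)F$. The line search does at least as well, which proves the second statement.

**Sharpness.** Let $\mathcal X=\{0,\dots,p\}\times\mathbb Z_L$, and let $\mathcal D_k$ be uniform on $\{0,k\}\times\mathbb Z_L$. Let $\mathcal H_k$ contain classifiers $g_l$ as in Appendix D, now with $\gamma'\in[\gamma,\overline\gamma_p)$, and the binary classifier $h_k$ that is correct exactly on $\{k\}\times\mathbb Z_L$.

At $f=0$, the edge of $h_k$ under $Q_k^2$ is $(1-1/p)/(1+1/p)=\overline\gamma_p>\gamma'$, so source $k$ proposes $h_k$. For $b\ge0$ with mean $\bar b$, the ensemble $\sum_kb_kQ_kh_k$ has $F_k=\frac12(e^{-b_k}+e^{\bar b})$. Hence $F\ge\cosh\bar b$, and $b=0$ is the unique minimizer. ∎

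## F Proof of Theorem 6

Let $\eta=\frac12\log\frac{1+\gamma}{1-\gamma}$, $w=e^{-yf_t}$ and $V_t=\mathbb E[w]$. Let $k$ be the selected source, let $h$ be its classifier, and put $u=yh$. Since $pQ_k/\kappa\in[0,1]$, two applications of convexity give
$$e^{-\eta upQ_k/\kappa}\le1+\frac{pQ_k}\kappa\big(e^{-\eta u}-1\big)\le1+\frac{pQ_k}\kappa\big(\cosh\eta-u\sinh\eta-1\big).$$
Multiply by $w$ and integrate. By (1), the edge assumption and the identity $\cosh\eta-\gamma\sinh\eta=\sqrt{1-\gamma^2}$,
$$V_{t+1}\le V_t-\frac{F_k(f_t)}\kappa\Big(1-\sqrt{1-\gamma^2}\Big)\le\Big(1-\frac{\gamma^2}{2\kappa}\Big)V_t.$$
The last step uses $F_k(f_t)=F(f_t)\ge V_t$. Finally, $V_0=1$, and $\mathcal L(\mathcal D_l,f_t)\le F_l(f_t)=p\,\mathbb E[Q_lw]\le\kappa V_t$ for every source $l$. ∎
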